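# Integral Action Without an Integrator: Almost Global Offset-Free Quadrotor Tracking by Memoryless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memoryless quadrotor controllers designed on the sphere $\mathcal S^2$ leave the heading free and exhibit a position offset under constant perturbations. The usual remedy is to add integrators. We determine how many controller states are actually needed. The inputs are thrust and angular velocity, the reference has bounded acceleration, jerk and snap, and an unknown constant force has a known bound below the least reference thrust. We show that a Lipschitz memoryless law whose thrust ignores the heading rejects only a null set of forces. We then construct a smooth, bounded, memoryless law that rejects all of them exactly, with almost global convergence and local exponential stability. It stores the force estimate in the attitude of the vehicle, at the cost of an arbitrarily small heading error, and it extends to torque inputs. If the commanded tilt rates also carry a bounded constant bias in a known $k$-dimensional subspace, the least order of a Lipschitz controller is exactly $k$. At hover, the best linearized decay rate of an offset-free memoryless law is one ninth of the velocity gain of its thrust.

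## I. Introduction

The translational motion of a quadrotor depends on its attitude only through the thrust direction. Several designs therefore control this direction on $\mathcal S^2$ and treat the heading as a separate task [1]–[4]. Among them, Leomanni, Dionigi, Ferrante, Valigi and Costante [1] obtain almost global tracking with a memoryless law and a composite Lyapunov function. In their hovering experiment, a static coupling term reduces the steady-state error from 0.3 m to 0.15 m. They attribute the residual to vehicle unbalance and the absence of integral action. Both integral action and the angular velocity dynamics are left for future work. This raises the question of how far static terms alone can reduce the offset.

Recent cascade designs provide robust global tracking by hybrid feedback [5], or exponential convergence to a bounded error under disturbances [6]. Exact rejection of a constant force is obtained with integrators [7], [8] or adaptive estimators [9], [10], which add at least one state per force component. This is the standard way of meeting the internal model principle [11], [12]. To our knowledge, no smooth memoryless quadrotor law has been shown to reject an unknown constant force, even locally.

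In this paper, we find the least controller order for the model of [1], perturbed by a constant force and by a constant tilt rate bias of dimension $k\in\{0,1,2\}$. The perturbations have known bounds, and the force bound is smaller than the least reference thrust. The results are as follows.

1. Among Lipschitz controllers, at least $k$ states are needed. A memoryless law whose thrust ignores the heading, as in [1], fails for almost every force (Theorem 1).
2. For $k=0$, a smooth memoryless law achieves exact, almost global tracking (Theorem 2). It uses the one input that [1] leaves unspecified, the rate about the thrust axis.
3. In general, $k$ states suffice (Corollary 1), whereas estimating every unknown takes $k+3$. For $k=0$, the memoryless design extends to torque inputs (Corollary 2).
4. At hover, all the damping of an offset-free, time-invariant, memoryless $C^1$ law comes from the thrust. This gives a sharp bound on its decay rate (Theorem 3).

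The difficulty is that an attitude which serves as an integrator cannot have a restoring term. The attitude feedback on which cascade designs rely must vanish at zero tracking error. We therefore let the velocity error oscillate in three modes with different frequencies, and damp all three through the scalar thrust.

Several tools are borrowed. These are thrust dynamic extension [13], with the heading in place of the added state, damping control [14], small saturated position feedback [15], and switching leakage [16]. The use of actions to store information is known in reinforcement learning [17]. The pole assignment in Theorem 3 is an explicit case of static output feedback in the dimension range of [18].

Section II states the problem, Section III gives the lower bound and the design, Section IV examines hovering flight, and Section V concludes. Two technical proofs are in the Appendix.

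*Notation:* We write $[v]_\times$ for the cross product matrix of $v\in\mathbb R^3$, and $(\cdot)^\vee$ for the inverse of $[\cdot]_\times$. The Euclidean norm and its induced norm are $\|\cdot\|$, the identity matrix is $I$, and $\zeta=[0\;0\;1]^T$. The quaternion product is $\otimes$.

## II. Problem Formulation

We add two unknown constants to the model of [1]:

$$\ddot p=R^T\zeta f-\zeta g+w,\tag{1}$$

$$\dot R=-[\omega+\gamma]_\times R.\tag{2}$$

Here $p$ is the position, $R\in\mathcal{SO}(3)$ maps inertial to body coordinates, and $g$ is gravity. The inputs are the thrust acceleration $f$ and the angular velocity $\omega$. The vector $w\in\mathbb R^3$ is a force per unit mass. The rate bias $\gamma$ lies in a known subspace $\mathcal L\subset\zeta^\perp$ of dimension $k$, so $k=0$ means that there is no bias.

Given a smooth reference $p_r$, let $x_1=p-p_r$, $x_2=\dot p-\dot p_r$ and $x=(x_1,x_2)$. With $n=R^T\zeta$ and $d=\ddot p_r+\zeta g$, one has

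$$\dot x_1=x_2,\qquad \dot x_2=nf-d+w.\tag{3}$$

A controller of order $m$ has the form

$$\dot s=F(t,x,R,s),\quad f=f(t,x,R,s),\quad \omega=\omega(t,x,R,s),\qquad s\in\mathbb R^m.\tag{4}$$

It is *memoryless* if $m=0$. It is *admissible* if these maps are bounded and Lipschitz on $[0,\infty)\times\mathcal K$ for every compact set $\mathcal K$. It *rejects* $(w,\gamma)$ if at least one closed-loop solution has $x\to0$ and bounded $s$.

**Problem 1.** Given $w_m,\gamma_m>0$, find an admissible controller of least order with the following property. Whenever $\|w\|\le w_m$ and $\|\gamma\|\le\gamma_m$, almost every initial condition gives $x\to0$ with bounded $s$.

Only perturbations within these bounds are considered below. We make the following assumption.

**Assumption 1.** The signals $d,\dot d,\ddot d$ are bounded, and $D=\|d\|$ takes values in $[d_m,d_M]$ with $d_m>w_m$.

*Remark 1.* This is the perturbed version of the condition $\|d\|\ge d_m>0$ in [1]. The direction of $d$ is unrestricted, so inverted flight is allowed. Admissibility excludes discontinuous feedback and gains that grow without bound in time.

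We also fix a smooth reference attitude $Q(t)$ such that $Qd=D\zeta$ and $\dot Q=-[\omega_r]_\times Q$, with $\omega_r$ and $\dot\omega_r$ bounded. It specifies the desired heading. One choice is $\omega_r=Q[d]_\times\dot d/D^2$, which keeps $Qd/D$ constant.

## III. Main Result

We first bound the order from below. We then introduce coordinates in which the attitude is a force estimate, and use them to attain the bound.

### A. Lower Bound

**Theorem 1.** *Let Assumption 1 hold, and consider an admissible controller of order $m$.*

*(i) The rejected pairs $(w,\gamma)$ form a set of Hausdorff dimension at most $m+3$. Hence Problem 1 requires $m\ge k$.*

*(ii) If $m=0$ and $f$ depends on $R$ only through $n$, the rejected forces form a set of Hausdorff dimension at most two.*

*Proof.* Take a solution with $x\to0$ and bounded $s$. Along it, $R$, $f$ and $\omega$ are bounded Lipschitz functions of time. Barbalat's lemma [19] gives $\dot x_2=nf-d+w\to0$.

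Let $c=(d_m-w_m)/2$ and $n_w=(d-w)/\|d-w\|$. For large $t$, one has $|f|\ge c$, and $f$ has a constant sign $\varsigma$. Thus $n-\varsigma n_w\to0$ and $f-\varsigma\|d-w\|\to0$. Both $\dot n$ and $\dot n_w$ are Lipschitz in time, so a second use of Barbalat's lemma gives

$$\dot n-(I-nn^T)\dot d/f\to0 .$$

Multiply this by $[\zeta]_\times R$. By (2), $[\zeta]_\times R\dot n=(I-\zeta\zeta^T)\omega+\gamma$. It follows that $\Psi_t(R(t),s(t))\to(w,\gamma)$, where

$$\Psi_t(R,s)=\left(d-fR^T\zeta,\;\; \frac{f\,[\zeta]_\times R\dot d}{\max\{f^2,c^2\}}-(I-\zeta\zeta^T)\omega\right)\tag{5}$$

and $f,\omega$ are evaluated at $(t,0,R,s)$.

The maps $\Psi_t$ do not depend on $(w,\gamma)$. On each compact set they are bounded and Lipschitz, uniformly in $t$. By the Arzelà–Ascoli theorem, they converge locally uniformly along some sequence $t_i\to\infty$ to a locally Lipschitz map $\Psi$. Taking a cluster point of $(R(t_i),s(t_i))$ shows that every rejected pair lies in $\Psi(\mathcal{SO}(3)\times\mathbb R^m)$.

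Locally Lipschitz maps do not increase Hausdorff dimension, and the pairs in Problem 1 form a set of dimension $k+3$. This proves (i). In case (ii), the first component of $\Psi$ factors through a Lipschitz map on $\mathcal S^2$. ∎

*Remark 2.* The thrust law of [1] does not depend on the attitude. By (ii), no admissible memoryless design with this feature removes the offset for more than a null set of forces, whatever its angular velocity command.

### B. Tracking Error Dynamics

Let $E=QR^T$. Then

$$\dot E=[E(\omega+\gamma)-\omega_r]_\times E.\tag{6}$$

If $\operatorname{tr}E\ne-1$, then $E=(I-[\rho]_\times)^{-1}(I+[\rho]_\times)$ for a unique Gibbs vector $\rho\in\mathbb R^3$. Equivalently, $E$ is represented by the unnormalized quaternion $(1,\rho)$. The Gibbs vector satisfies

$$\dot\rho=G\,(E(\omega+\gamma)-\omega_r),\qquad G=\tfrac12(I-[\rho]_\times+\rho\rho^T).\tag{7}$$

The matrix $G$ is invertible, $GE=G^T$, and $G(E-E^T)^\vee=2\rho$. The heading error, which is the twist of $E$ about the thrust axis, is $\psi=2\arctan\rho_3$.

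Fix radii $w_m<r_1<r_2<r_3<d_m$, and any $\mu>0$ so small that

$$(1+r_3^2/d_m^2)(1+\mu^2r_3^2)\le2.\tag{8}$$

Where $D+\rho_3/\mu>0$, define

$$a=(D+\rho_3/\mu)E\zeta,\qquad b=a-D\zeta.\tag{9}$$

The tilt determines the direction of $a$, and the heading determines its length.

**Lemma 1.** *For $\|b\|<d_m$ and $D\in[d_m,d_M]$, equation (9) has the unique, smooth solution*

$$\rho=\Gamma(b,D)=\theta+\rho_3\zeta+\rho_3[\theta]_\times\zeta,\qquad \theta=\frac{[\zeta]_\times a}{\|a\|+\zeta^Ta},\quad \rho_3=\mu(\|a\|-D),\tag{10}$$

*where $a=b+D\zeta$. Moreover, $b^T(\partial_\rho b)\rho>0$ for $0<\|b\|\le r_3$.*

The proof is in Appendix A. Let $\mathcal B_i$ be the set of attitudes $E$ with $\|b\|\le r_i$. It depends on time through $D$, and it contains a fixed neighborhood of $E=I$.

If $f=\|a\|(1+\sigma)$ for a scalar $\sigma$, then (3) becomes

$$Q\dot x_2=e+\sigma a,\qquad e=b+Qw.\tag{11}$$

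Thus $-b$ acts as an estimate of $Qw$, with unmeasured error $e$. The estimate is read from the attitude, and its derivative can be assigned through $\omega$.

### C. Control Design

Choose $\vartheta>0$ with $w_m\sqrt{1+\vartheta^2}<d_m$, and set

$$C=\begin{bmatrix}\vartheta&0&1\\0&\vartheta&1\\0&0&1\end{bmatrix},\quad N=\operatorname{diag}(1,3,5),\quad M=C^TC,\quad P=C^TN^2C.$$

Let $p_m$ be the least eigenvalue of $P$, and let $L=d_m\max\{10\pi,\,2\|M\|/p_m\}$. Take a smooth nondecreasing function $\chi_0$ equal to $0$ on $[0,L]$ and to $1$ on $[2L,\infty)$. Define

$$\Phi(y)=\big(1-\chi_0(\|y\|)\big)\tfrac12y^TPy+\chi_0(\|y\|)\,L\|P\|\,\|y\|,\qquad \phi(y)=\frac{y}{\sqrt{1+\|y\|^2}}.$$

The gradient $\nabla\Phi$ is bounded. It equals $Py$ for $\|y\|\le L$ and is parallel to $y$ for $\|y\|\ge2L$. Since $\frac12y^TPy\le L\|P\|\|y\|$ for $\|y\|\le2L$, one also has

$$y^T\nabla\Phi(y)\ge p_m\|y\|\min\{\|y\|,L\}.\tag{12}$$

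Two smooth functions of $\|b\|$ are needed.

- The cutoff $\chi\in[0,1]$ equals $1$ for $\|b\|\le r_2$ and $0$ for $\|b\|\ge r_3$. Every term containing the factor $\chi$ is set to zero outside $\mathcal B_3$.
- The leakage $\lambda\ge0$ vanishes for $\|b\|\le r_1$. For $r_2\le\|b\|\le r_3$, it is large enough that $b^TM^{-1}(q+\lambda b)\ge1$ for every vector $q$ with $\|q\|\le\sup\|\nabla\Phi\|+\|P\|$.

Finally, fix $\kappa\in(0,1)$. For gains $\epsilon\in(0,1]$ and $\ell>0$, let $y_1=\ell^2Qx_1$, $y_2=\ell Qx_2$ and

$$q=\nabla\Phi(y_2)+\epsilon P\phi(y_1),\qquad v=-[\omega_r]_\times b-\ell M^{-1}(q+\lambda b).\tag{13}$$

The control law is $\omega=\omega_c$, with

$$\begin{aligned}
f&=\chi\,\|a\|\big(1-\kappa\tanh(a^Tq)\big)+(1-\chi)D,\\
\omega_c&=E^T\Big(\omega_r+\chi\,G^{-1}\big(\partial_b\Gamma\,v+\partial_D\Gamma\,\dot D\big)-(1-\chi)\tfrac{\ell}{2}(E-E^T)^\vee\Big).
\end{aligned}\tag{14}$$

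This law is smooth, bounded, admissible and memoryless. For $\gamma=0$, it gives $\dot b=v$ in $\mathcal B_2$ and $\dot\rho=-\ell\rho$ outside $\mathcal B_3$. The thrust always lies between $(1-\kappa)(D-r_3)>0$ and $(1+\kappa)(D+r_3)$.

**Theorem 2.** *Let Assumption 1 hold and $\gamma=0$. There is $\epsilon>0$ such that, for all sufficiently large $\ell$ and every $\|w\|\le w_m$, the motion*

$$x=0,\qquad \rho=\Gamma(-Qw,D)$$

*of (1), (2), (14) is locally exponentially stable, uniformly in time. Every solution with $\operatorname{tr}E(0)\ne-1$ converges to it exponentially, whatever $x(0)$. Along each such solution, $|\psi|\le2\mu r_3$ after a finite time.*

*Proof.* For later use, Steps 1–3 allow the actual angular velocity to be $\omega_c+\delta$, where $\delta$ is continuous and

$$\|\omega_r\|+|\dot D|+\|\delta\|\le\nu\ell\tag{15}$$

for some $\nu\in(0,1]$. A prime denotes differentiation with respect to $\tau=\ell t$. The constants $c_1,c_2$ and those in $O(\cdot)$ do not depend on $\epsilon$, $\nu$, $\ell$, $w$ or the solution.

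*Step 1: Capture of the attitude.* In $\mathcal B_3$,

$$b'=-\chi M^{-1}(q+\lambda b)-(1-\chi)(\partial_\rho b)\rho+O(\nu).$$

Consider the compact shell $r_2\le\|b\|\le r_3$, $D\in[d_m,d_M]$. By Lemma 1 and the choice of $\lambda$, the product $b^Tb'$ is bounded above there by a negative constant when $\nu$ is small. Hence a solution that meets $\mathcal B_3$ enters $\mathcal B_2$ in finite time and stays there.

Let $\Omega=-[\omega_r]_\times/\ell$ and $\sigma=-\kappa\tanh(a^Tq)$. In $\mathcal B_2$, equations (11) and (13) give

$$\begin{aligned}
y_1'&=\Omega y_1+y_2,\\
y_2'&=\Omega y_2+e+\sigma a,\\
e'&=\Omega e-M^{-1}(q+\lambda b)+O(\|\delta\|/\ell).
\end{aligned}\tag{16}$$

Here $\|e\|\le2d_m$ and $a=\bar a+e$, where $\bar a=D\zeta-Qw$ satisfies $\bar a'=O(\nu)$.

*Step 2: Decay of the oscillation.* Let $H=\Phi(y_2)+\frac12e^TMe$, which is positive definite and proper in $(y_2,e)$. The term $\nabla\Phi^T\Omega y_2$ vanishes for $\|y_2\|\ge2L$, so it is $O(\nu)$. Therefore

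$$H'\le-W+c_1(\epsilon+\nu),\qquad W=\kappa\,(a^Tq)\tanh(a^Tq)+\lambda\,e^Tb.\tag{17}$$

Both terms of $W$ are nonnegative, because $\lambda e^Tb\ge(r_1-w_m)\lambda\|b\|$. The following fact is proved in Appendix B.

**Lemma 2.** *For every $H_0>0$ there is $c_0>0$ such that, for all sufficiently small $\epsilon$ and $\nu$, every solution in $\mathcal B_2$ with $H(\tau_0)\ge H_0$ satisfies $\int_{\tau_0}^{\tau_0+2\pi}W\,d\tau\ge c_0$.*

Take $2\pi c_1(\epsilon+\nu)\le\min\{c_0/2,H_0\}$. Within any interval of length $2\pi$, $H$ increases by at most $H_0$. If it starts at or above $H_0$, it ends at least $c_0/2$ lower. Hence eventually $H\le3H_0$.

Thus, given any $h>0$, for small enough $\epsilon$ and $\nu$ every solution that meets $\mathcal B_3$ eventually stays in

$$\mathcal U=\{E\in\mathcal B_2,\ \|(y_2,e)\|\le h\}.$$

No bound on $y_1$ has been used.

*Step 3: A composite Lyapunov function.* Take $h\le\min\{1,L,r_1-w_m\}$. In $\mathcal U$ one has $\lambda=0$ and $q=Pz$, where $z=y_2+\epsilon\phi$ and $\phi=\phi(y_1)$. Let $\xi=(z,e)$. Since $\phi$ commutes with rotations, $(\partial\phi)\Omega y_1=\Omega\phi$, and so

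$$z'=\Omega z+e+\sigma a+\epsilon(\partial\phi)(z-\epsilon\phi).$$

Together with (16), this gives

$$\xi'=A(\bar a)\xi+O\big((\nu+\epsilon+\|\xi\|)\|\xi\|+\epsilon^2\|\phi\|+\|\delta\|/\ell\big),\qquad
A(\bar a)=\begin{bmatrix}-\kappa\bar a\bar a^TP&I\\-M^{-1}P&0\end{bmatrix}.$$

The vector $\bar a$ lies in the compact set of points within distance $w_m$ of the segment $[d_m,d_M]\zeta$. On this set, all entries of $C\bar a$ are positive, by the choice of $\vartheta$.

We claim that $A(\bar a)$ is Hurwitz there. For constant $\bar a$, the function $\frac12z^TPz+\frac12e^TMe$ has derivative $-\kappa(\bar a^TPz)^2$ along $\xi'=A\xi$. If this vanishes identically, then

$$(Cz)''=-N^2Cz,\qquad \sum_{i=1}^3(C\bar a)_iN_{ii}^2(Cz)_i\equiv0 .$$

The three frequencies are distinct and the coefficients are nonzero, so $\xi\equiv0$. LaSalle's principle proves the claim.

Let $S(\bar a)$ solve $A^TS+SA=-2I$. On the compact set above, $S$ is smooth and uniformly positive definite, with bounded derivative. Define

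$$V=\xi^TS(\bar a)\xi+\epsilon^2\Big(\sqrt{1+\|y_1\|^2}-1\Big).\tag{18}$$

The derivative of the square root is $\phi^T(z-\epsilon\phi)$. Using $\|\xi\|\le h+\epsilon$, we obtain, with $c_2$ independent of $h$,

$$V'\le-\big(2-c_2(\nu+\epsilon+h)\big)\|\xi\|^2-\epsilon^3\|\phi\|^2+c_2\|\xi\|\big(\epsilon^2\|\phi\|+\|\delta\|/\ell\big).$$

Fix $h$ with $c_2h\le1/2$. Then fix $\epsilon$ and $\nu$ small enough for Steps 1 and 2, and such that $c_2(\nu+\epsilon)\le1/2$ and $c_2^2\epsilon\le1$. By Young's inequality, in $\mathcal U$,

$$V'\le-\tfrac14\|\xi\|^2-\tfrac12\epsilon^3\|\phi\|^2+c_2^2\|\delta\|^2/\ell^2.\tag{19}$$

*Step 4: Conclusion.* Set $\delta=0$ and take $\ell$ large enough for (15). Suppose that a solution with $\operatorname{tr}E(0)\neq-1$ never meets $\mathcal B_3$. Then $\dot\rho=-\ell\rho$ and $E\to I$, which is a contradiction. So the solution eventually stays in $\mathcal U$, where $|\psi|\le2|\rho_3|\le2\mu r_3$.

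By (19), $V$ is then nonincreasing and $y_1$ is bounded. On bounded sets, both $V$ and $\|\xi\|^2+\|\phi\|^2$ are comparable to $\|(y_1,\xi)\|^2$. Thus $(x,e)\to0$ exponentially. Small sublevel sets of $V$ lie in the interior of $\mathcal U$, so the same estimate gives uniform local exponential stability. ∎

*Remark 3.* At hover with constant $Q$, the law is time-invariant and every $\ell>0$ satisfies (15). The angular velocity can then be made uniformly as small as desired. An exceptional set of initial conditions cannot be avoided in this case, since no equilibrium of a smooth vector field on $\mathbb R^6\times\mathcal{SO}(3)$ is globally asymptotically stable [20].

*Remark 4.* The heading error can be made arbitrarily small through $\mu$, but it cannot be removed. If $\psi\to0$, then $E$ approaches the compact surface of rotations about axes orthogonal to $\zeta$. In the proof of Theorem 1, choose $t_i$ so that $Q(t_i)$ also converges. For $m=0$, the forces rejected with $\psi\to0$ then lie in a Lipschitz image of a surface.

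### D. Rate Bias and Torque Inputs

Both extensions use a linear description of the motion outside $\mathcal B_3$. If the angular velocity is $\omega_c+\delta$, then $E$ is represented there by a nonzero quaternion $u=(u_0,u_v)$ satisfying

$$\dot u=-\ell\,(0,u_v)+\tfrac12u\otimes(0,\delta).\tag{20}$$

Indeed, the first term induces $\dot\rho=-\ell\rho$ for $\rho=u_v/u_0$ and fixes the attitudes with $u_0=0$. The second term is the kinematics of the body rate $\delta$. Note that a hyperplane of quaternions represents a null set of attitudes.

**Corollary 1.** *Under Assumption 1, the least order in Problem 1 is exactly $k$. It is attained by a smooth controller with bounded inputs and a locally exponentially stable tracking motion.*

*Proof.* By Theorem 1, it suffices to construct a controller of order $k$. Let $\Pi$ be the orthogonal projector onto $\mathcal L$. Let $\operatorname{sat}:\mathcal L\to\mathcal L$ be smooth, Lipschitz, bounded by $3\gamma_m$, and equal to the identity on the ball of radius $2\gamma_m$. Keep $f$ as in (14). With $s\in\mathcal L$, use the reduced-order observer

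$$\hat\gamma=s+\Pi\rho,\qquad \omega=\omega_c-\chi\operatorname{sat}(\hat\gamma),\qquad \dot s=-\chi\,\Pi G\big(E(\omega+\hat\gamma)-\omega_r\big).\tag{21}$$

The closed-loop vector field grows at most linearly, so solutions are complete. Here $\delta=\gamma-\chi\operatorname{sat}(\hat\gamma)$ has norm at most $4\gamma_m$, and (15) holds for large $\ell$.

A solution that never meets $\mathcal B_3$ obeys (20) with $\delta=\gamma$. Divided by $\ell$, the matrix of this system is an $O(\gamma_m/\ell)$ perturbation of $\operatorname{diag}(0,-1,-1,-1)$. For large $\ell$, it has a simple real dominant eigenvalue with eigenvector close to $(1,0,0,0)$. Unless $u(0)$ lies in the complementary invariant hyperplane, $E$ converges to a point in the fixed neighborhood of $I$ contained in $\mathcal B_3$. Hence only a null set of initial attitudes can avoid $\mathcal B_3$.

All other solutions eventually stay in $\mathcal U$, where $\chi=1$. By (7) and (21), the error $\tilde\gamma=\hat\gamma-\gamma\in\mathcal L$ then satisfies $\dot{\tilde\gamma}=-\Pi G^T\tilde\gamma$. Therefore $\frac{d}{dt}\|\tilde\gamma\|^2\le-\|\tilde\gamma\|^2$. Also, $\|\delta\|$ is at most a constant times $\|\tilde\gamma\|$. Adding a large multiple of $\|\tilde\gamma\|^2$ to $V$ absorbs the last term of (19), and the argument of Step 4 applies. ∎

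For a rigid body with known inertia, a torque input is equivalent to assigning $\dot\omega$. Exact backstepping is not available, because $\dot\omega_c$ contains the unknown term $(\partial_{x_2}\omega_c)w$. Let $\alpha_c(t,x,R,\omega)$ be the expression for $\dot\omega_c$ with $w$ replaced by $-Q^Tb$. It is smooth everywhere, since $\partial_{x_2}\omega_c$ contains the factor $\chi$.

**Corollary 2.** *Let Assumption 1 hold and $\gamma=0$. Use the thrust in (14) and the memoryless law*

$$\dot\omega=\alpha_c-k_\omega(\omega-\omega_c).\tag{22}$$

*Let $\ell$, and then $k_\omega$, be sufficiently large. For every $\|w\|\le w_m$, the motion in Theorem 2, with $\omega=\omega_c$, is locally exponentially stable and attracts almost every initial condition $(x,R,\omega)$.*

*Proof.* The error $\delta=\omega-\omega_c$ satisfies

$$\dot\delta=-k_\omega\delta-(\partial_{x_2}\omega_c)Q^Te.\tag{23}$$

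Fix $\ell$ with $\|\omega_r\|+|\dot D|\le\nu\ell/2$. The matrix $\partial_{x_2}\omega_c$ is bounded and vanishes outside $\mathcal B_3$, while $\|e\|\le2d_m$ inside. Thus solutions are complete and, for large $k_\omega$, each eventually satisfies (15).

A solution that meets $\mathcal B_3$ at arbitrarily late times therefore eventually stays in $\mathcal U$. For large $k_\omega$, (19) and (23) give

$$(V+\|\delta\|^2)'\le-\tfrac18\|\xi\|^2-\tfrac12\epsilon^3\|\phi\|^2-\|\delta\|^2 .$$

Convergence and local exponential stability follow as in Step 4.

Any other solution avoids $\mathcal B_3$ for all $t\ge j$, for some integer $j$. It obeys (20) with $\delta(t)=\exp(-k_\omega(t-j))\delta(j)$. Fix $\delta(j)$ and consider this linear system. The norm $\|u\|$ is nonincreasing, $u_v\to0$, and $\dot u_0$ is integrable. Hence $\lim u_0$ exists and is a linear functional of $u(j)$. This functional is nonzero, because the solution through $(1,0,0,0)$ at a sufficiently late time has a positive limit.

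A nonzero limit implies $E\to I$, so avoiding $\mathcal B_3$ forces $u(j)$ into a hyperplane. By Fubini's theorem, the corresponding states at time $j$ form a null set. Its preimage under the smooth flow is null, and so is the union over $j$. ∎

## IV. Hovering Flight

In this section, $p_r=0$, $Q=I$ and $\gamma=0$, and the inputs are again $f$ and $\omega$.

### A. Model Errors

The law (14) shares the structural robustness of ordinary integral action. Add to (1) any force $\tilde w(x,R,f)$ that is sufficiently small in $C^1$ near the equilibrium. Examples are small errors in mass, thrust axis alignment or drag.

By Theorem 2, the nominal Jacobian is Hurwitz. The implicit function theorem therefore gives a nearby exponentially stable equilibrium. At that equilibrium $x_2=0$, $\dot b=0$ and $\lambda=0$. Then (13) gives $\phi(y_1)=0$, so the position error is exactly zero.

### B. Optimal Decay Rate

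The next result quantifies the cost of having no controller state.

**Theorem 3.** *Let $\|w_0\|<g$, and consider a time-invariant memoryless $C^1$ law. Suppose that, for every $w$ near $w_0$, the closed loop has an equilibrium $(x,R)=(0,R_w)$ that depends continuously on $w$. Let*

$$n_0=R_{w_0}^T\zeta,\qquad k_f=-\partial_{x_2}f(0,R_{w_0})\,n_0 .$$

*Then the nine eigenvalues of the linearization at $w_0$ sum to $-k_f$. In particular, one of them has real part at least $-k_f/9$.*

*Conversely, every real monic polynomial of degree nine is the characteristic polynomial for some smooth law of this kind, defined near the equilibrium. Hence the bound is attained for every $k_f>0$.*

*Proof.* Since $w=g\zeta-f(0,R_w)R_w^T\zeta$, the map $w\mapsto R_w$ is injective. By invariance of domain, its image contains a neighborhood of $R_{w_0}$. The function $\omega(0,\cdot)$ vanishes on this neighborhood, so the diagonal attitude block of the Jacobian is zero. The other diagonal blocks are $0$ and $n_0\,\partial_{x_2}f$. The trace is therefore $-k_f$.

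For the converse, use (9) and choose $\omega$ and $f$ so that

$$\dot b=-K_1x_1-K_2x_2,\qquad f=\|a\|-k_3^Tx_2 .$$

The equilibria $x=0$, $b=-w$ have the required form. The linearization at $w_0$ is equivalent to

$$\dddot x_1=-K_1x_1-K_2\dot x_1-n_0k_3^T\ddot x_1 .$$

Write $x_1=(X_1,X_2,X_3)$ in an orthonormal basis whose third vector is $n_0$. For any $\alpha_0,\dots,\alpha_8$, the gains can be chosen to give

$$\dddot X_1=X_2,\qquad \dddot X_2=X_3,\qquad \dddot X_3=-\sum_{i=1}^3\sum_{j=0}^2\alpha_{3(i-1)+j}X_i^{(j)} .$$

This system is equivalent to $X_1^{(9)}+\sum_{j=0}^8\alpha_jX_1^{(j)}=0$. ∎

*Remark 5.* At $w_0=0$, the horizontal position, horizontal velocity and tilt form a block of trace zero. An exponentially stabilizing law as in Theorem 3 must therefore couple this block to the remaining states in both directions. Separate horizontal and vertical loops cannot work.

### C. An Explicit Example

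Write $p=(X,Y,Z)$, and consider near $R=I$ the law

$$\begin{aligned}
f&=g(1+2\rho_3)-36\dot X-126\dot Y-9\dot Z,\\
g\omega_1&=-Z,\qquad g\omega_2=Y,\\
g\omega_3&=-(X+84Y+84Z+9\dot X+126\dot Y+36\dot Z).
\end{aligned}\tag{24}$$

The angular velocity command uses no attitude measurement. To first order, $n=(2\rho_2,-2\rho_1,1)$ and $2\dot\rho=\omega$. The linearization at $w=0$ is thus $\dddot X=Y$, $\dddot Y=Z$ and $(\frac{d}{dt}+1)^9X=0$.

All nine eigenvalues equal $-1$ and $k_f=9$, so (24) attains the bound of Theorem 3. For every sufficiently small $w$, an exponentially stable equilibrium persists. At that equilibrium, $\dot p=0$ and $\omega=0$ force $p=0$.

For comparison, apply a small downward force $w=-\Delta\zeta$. With the altitude gain $4.5$ used in [1], the law of that paper has its upright equilibrium at $Z=-\Delta/4.5$. The law (24) settles at $Z=0$, with its heading turned by $2\arctan(\Delta/(2g))$.

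## V. Conclusion

Under a generic constant force, no Lipschitz memoryless quadrotor law designed on $\mathcal S^2$ can remove the position offset. Under Assumption 1, an arbitrarily small heading tolerance is enough to remove it by smooth memoryless feedback, almost globally. The attitude can store three unknown constants and no more, so each dimension of tilt rate bias costs exactly one controller state.

The results are analytical, and no simulations or flight tests are reported. The thresholds on $\epsilon$ and $\ell$ come from a compactness argument, and a small heading tolerance makes the thrust sensitive to heading noise. Practical tuning of (14) remains to be studied.

## Appendix

### A. Proof of Lemma 1

Every $\rho$ can be written uniquely as $\theta+\rho_3\zeta+\rho_3[\theta]_\times\zeta$ with $\theta\perp\zeta$. Indeed, for fixed $\rho_3$ this is a linear system for $\theta$ with determinant $1+\rho_3^2$. In quaternion form,

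$$(1,\rho)=(1,\theta)\otimes(1,\rho_3\zeta),\qquad 1+\|\rho\|^2=(1+\|\theta\|^2)(1+\rho_3^2).$$

The second factor fixes $\zeta$. Hence $\theta$ is the Gibbs vector of the shortest rotation from $\zeta$ to $E\zeta=a/\|a\|$. Together with $\|a\|=D+\rho_3/\mu$, this gives (10). The formula is smooth because $\zeta^Ta>0$ for $\|b\|<d_m$.

Now let $\|b\|\le r_3$, and let $\eta<\pi/2$ be the angle between $a$ and $\zeta$. Then $\|\theta\|=\tan(\eta/2)\le\sin\eta\le r_3/d_m$ and $|\rho_3|\le\mu r_3$. By (8), $\|\rho\|\le1$. Set

$$h_1=\rho_3/\mu,\qquad h_2=D(1-\cos\eta)=\frac{2D(\rho_1^2+\rho_2^2)}{1+\|\rho\|^2}\in[0,D).$$

The law of cosines gives $\|b\|^2=h_1^2+2(D+h_1)h_2$. Moreover, $(\partial_\rho h_1)\rho=h_1$ and $(\partial_\rho h_2)\rho=2h_2/(1+\|\rho\|^2)\ge h_2$. Since $D+h_1>0$,

$$b^T(\partial_\rho b)\rho\ge h_1^2+h_1h_2+(D+h_1)h_2=(h_1+h_2)^2+h_2(D-h_2).$$

The last expression is positive unless $h_1=h_2=0$, that is, unless $b=0$. ∎

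### B. Proof of Lemma 2

Suppose that the lemma fails. After shifting time, there is a sequence of solutions of (16) on $[0,2\pi]$ with $\epsilon,\nu\to0$, $H(0)\ge H_0$ and $\int W\to0$. By the form of $W$ and the boundedness of $a^Tq$, the functions $\lambda b$, $a^Tq$ and $\sigma$ tend to zero in $L^1$. In particular,

$$Me'+\nabla\Phi(y_2)\to0\quad\text{in }L^1.\tag{25}$$

We first show that, far enough along the sequence, $\|y_2\|<L$ on the whole interval. Suppose instead that $\|y_2\|\ge L$ at some time, along a subsequence. By (16), $\|y_2\|$ varies by at most $4\pi d_m+o(1)$. Since $L\ge10\pi d_m$, we get $\|y_2\|\ge L/2$ throughout. The unit vector $\hat y=y_2/\|y_2\|$ then satisfies

$$\int_0^{2\pi}\|\hat y'\|\,d\tau\le 8\pi d_m/L+o(1)\le1 .$$

Using (12), (25) and integration by parts,

$$\pi p_mL\le\int_0^{2\pi}\hat y^T\nabla\Phi(y_2)\,d\tau=-\big[\hat y^TMe\big]_0^{2\pi}+\int_0^{2\pi}\hat y'^TMe\,d\tau+o(1)\le6d_m\|M\|+o(1).$$

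This contradicts $p_mL\ge2d_m\|M\|$.

Thus $y_2$, $e$ and $\bar a$ are uniformly bounded, with uniformly bounded derivatives, and a subsequence converges uniformly. In the limit, $\bar a$ is constant, $H(0)\ge H_0$, and

$$y_2'=e,\qquad Me'=-Py_2,\qquad (\bar a+e)^TPy_2=0 .$$

The first two equations give $(Ce)_i=A_i\cos(N_{ii}\tau+\varphi_i)$ for some amplitudes $A_i$ and phases $\varphi_i$. The last two show that

$$(\bar a+e)^TM(\bar a+e)=\sum_{i=1}^3\big((C\bar a)_i+A_i\cos(N_{ii}\tau+\varphi_i)\big)^2$$

is constant. The nonconstant terms of this sum have the distinct frequencies $1,3,5$ and $2,6,10$. The amplitude at frequency $2N_{ii}$ is $A_i^2/2$, so every $A_i$ is zero. Hence $e\equiv0$ and $y_2\equiv0$, contradicting $H(0)\ge H_0$. ∎

## References

[1] M. Leomanni, A. Dionigi, F. Ferrante, P. Valigi, and G. Costante, "Almost global trajectory tracking for quadrotors using thrust direction control on $\mathcal S^2$," *IEEE Conf. Decision and Control*, 2024. arXiv:2409.05702.

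[2] D. Kooijman, A. P. Schoellig, and D. J. Antunes, "Trajectory tracking for quadrotors with attitude control on $\mathcal S^2\times\mathcal S^1$," *European Control Conf.*, 2019.

[3] K. Gamagedara, M. Bisheban, E. Kaufman, and T. Lee, "Geometric controls of a quadrotor UAV with decoupled yaw control," *American Control Conf.*, 2019.

[4] M. Mirtaba and M. H. Cohen, "Vector field following for quadrotors via reduced attitude representations with applications to safety-critical control," arXiv:2610.06629.

[5] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069.

[6] B. T. Lopez, "New insights into cascaded geometric flight control: From performance guarantees to practical pitfalls," arXiv:2512.24377.

[7] M.-D. Hua, T. Hamel, P. Morin, and C. Samson, "A control approach for thrust-propelled underactuated vehicles and its application to VTOL drones," *IEEE Trans. Automatic Control*, 2009.

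[8] F. Goodarzi, D. Lee, and T. Lee, "Geometric nonlinear PID control of a quadrotor UAV on SE(3)," *European Control Conf.*, 2013.

[9] A. Roberts and A. Tayebi, "Adaptive position tracking of VTOL UAVs," *IEEE Trans. Robotics*, 2011.

[10] D. Cabecinhas, R. Cunha, and C. Silvestre, "A nonlinear quadrotor trajectory tracking controller with disturbance rejection," *Control Engineering Practice*, 2014.

[11] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, 1976.

[12] D. Astolfi and L. Praly, "Integral action in output feedback for multi-input multi-output nonlinear systems," *IEEE Trans. Automatic Control*, 2017.

[13] V. Mistler, A. Benallegue, and N. K. M'Sirdi, "Exact linearization and noninteracting control of a 4 rotors helicopter via dynamic feedback," *IEEE Int. Workshop on Robot and Human Interactive Communication*, 2001.

[14] V. Jurdjevic and J. P. Quinn, "Controllability and stability," *J. Differential Equations*, 1978.

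[15] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, 1992.

[16] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[17] L. Peshkin, N. Meuleau, and L. P. Kaelbling, "Learning policies with external memory," *Int. Conf. Machine Learning*, 1999.

[18] H. Kimura, "Pole assignment by gain output feedback," *IEEE Trans. Automatic Control*, 1975.

[19] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[20] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, 2000.
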